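# Convergence of Globalized SQP-Methods in Control of the Two-Dimensional Instationary Navier–Stokes Equations without Assuming Bounded Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The line search SQP-method of Hintermüller and Hinze is studied for control of the two-dimensional instationary Navier–Stokes equations, with a convex quadratic cost that is coercive in the control. Its convergence theorem assumes bounded iterates, steps and multipliers and an eventually constant penalty parameter. We add an inexpensive safeguard and prove all of these properties, for every starting point and every positive viscosity. The safeguard acts only finitely often. Under a compactness condition on the data, which holds for velocity tracking, the whole primal-dual sequence converges strongly to a stationary point, and only $O(\tau^{-s})$ iterates, for some $s<1$, have an optimality residual above $\tau$. No smallness or second order condition is needed. For the method without the safeguard, boundedness and, under the same compactness condition, strong convergence follow from the hypothesis on the penalty parameter alone.

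**Key words.** SQP-method, global convergence, exact penalty function, Navier–Stokes equations, optimal control, Łojasiewicz–Simon inequality.

**AMS subject classification.** 49M15, 49M37, 76D55, 90C55.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $T,\nu>0$ and $Q=(0,T)\times\Omega$. We study sequential quadratic programming (SQP) for the problem

$$
\begin{cases}
\text{minimize } J(y,u) \text{ over } (y,u)\in W\times U \text{ subject to}\\
y_t+(y\cdot\nabla)y-\nu\Delta y+\nabla p=Bu,\quad \operatorname{div}y=0 \quad\text{in } Q,\\
y=0 \text{ on } (0,T)\times\partial\Omega,\qquad y(0)=y_0 .
\end{cases}\tag{1.1}
$$

SQP-methods solve only linearized flow equations, so their iterates are in general infeasible. Local convergence for (1.1) was proved by Hinze and Kunisch [9]. Hintermüller and Hinze [8] globalized the method by an exact penalty function and an explicit step size. Their main result [8, Theorem 4.1] assumes that

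- (i) the iterates, steps and multipliers are bounded;
- (ii) the second order terms along the steps are bounded;
- (iii) the penalty parameter is eventually constant.

It concludes that the steps tend to zero and that accumulation points, if there are any, are stationary.

Later theories of SQP-methods in function space, such as those of Ziems and Ulbrich [17] and Heinkenschloss and Ridzal [7], also assume uniform bounds along the iterates. So does the finite-dimensional $O(\tau^{-2})$ complexity bound for deterministic SQP in [5]. Solodov [15] removed such assumptions in finite dimensions by a safeguard in the line search, for bounded convex feasible sets with a Slater point. That setting does not cover (1.1). For the state equation alone, Lemoine and Münch [11] proved that a damped Newton method converges from any initial guess.

The difficulty caused by the control is that the available bound for the linearized solution operator grows like $\exp(C|u|^2)$. Raising the penalty parameter raises the level of the merit function. This admits larger controls, which may call for a still larger penalty parameter. We break this circle by observing that the descent property tolerates *exponential* growth of the penalty parameter in the accumulated step size $t$. Our safeguard lets controls and multipliers grow only like $t^{1/3}$, and so the penalty parameter overtakes the required value.

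Under the assumptions (A1), (A2) of [8], recalled below, we obtain the following results.

- With the safeguard, (i)–(iii) hold for every starting point. After finitely many iterations the method is that of [8] (Theorem 4.1).
- Under the additional compactness condition (A3), the whole sequence converges strongly. Its length is bounded, and $O(\tau^{-s})$ iterates with $s<1$ have residual above $\tau$. Both bounds are uniform over bounded sets of starting points (Theorem 4.1).
- Without the safeguard, (iii) implies (i), (ii) and, under (A3), strong convergence. Moreover, (iii) holds for a feasible starting point if the initial penalty parameter is large enough (Theorem 4.2).

We do not decide whether the method without the safeguard can diverge.

The passage from boundedness to convergence uses the Łojasiewicz–Simon inequality [6, 13]. Inequalities of this type were applied to finite-dimensional SQP-type methods by Bolte and Pauwels [3], to other control problems in [2, 12], and to uniform length bounds for the gradient method by Josz [10].

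Let $H$ and $V$ be the closures of the solenoidal fields in $C_0^\infty(\Omega)^2$ with respect to the $L^2$- and $H^1$-norms, with $|v|_V=|\nabla v|_{L^2}$. Write $L^2(V)=L^2(0,T;V)$, and similarly for other spaces. Put

$$W=\{v\in L^2(V): v_t\in L^2(V^*)\},\qquad X=W\times U,\qquad Z=L^2(V)\times H .$$

Here $U=U^*$ is a Hilbert space, $B\in\mathcal L(U,L^2(V^*))$ and $y_0\in H$. Products carry any of the usual product norms, and $Z^*$ carries the dual norm. We omit the index of a norm when the space is clear. The constraint is $e(x)=0$, where

$$e:X\to Z^*,\qquad e(y,u)=\big(y_t+(y\cdot\nabla)y-\nu\Delta y-Bu,\ y(0)-y_0\big).$$

With $N(v,w)=\big(\tfrac12(v\cdot\nabla)w+\tfrac12(w\cdot\nabla)v,\,0\big)$ we have

$$e(x+\delta)=e(x)+e_x(x)\delta+N(\delta_y,\delta_y),\tag{1.2}$$

and $e_u=(-B,0)$ is constant. Integration by parts and Ladyzhenskaya's inequality give, for $v,w\in W$ and $\lambda=(\lambda^1,\lambda^0)\in Z$,

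$$|\langle N(v,w),\lambda\rangle|\le\int_Q|v||w||\nabla\lambda^1|,\qquad |v|_{L^4(Q)}^2\le C|v|_{L^\infty(H)}|v|_{L^2(V)}\le C|v|_W^2.\tag{1.3}$$

The following two assumptions are in force throughout.

**(A1)** $J(y,u)=J_1(y)+J_2(u)$ is bounded below, $J_{yy}\ge0$, and $J_{uu}\ge cI$ for some $c>0$.

**(A2)** $J$ is a continuous quadratic functional on $X$, so that $J_{xx}$ is constant.

Adding a constant, we assume $J\ge0$. Note that an upper bound for $J(y,u)$ bounds $|u|$. The next assumption is used only where stated.

**(A3)** At least one of the operators $J_{yy}:W\to W^*$ and $B^*|_W:W\to U$ is compact.

We use two known solvability results. For each $(u,f)\in U\times Z^*$ there is exactly one $y=S(u,f)\in W$ with $e(y,u)=f$ [16, Chapter III]. For each $x\in X$ the operator $e_y(x):W\to Z^*$ is an isomorphism [8, Proposition 1.1]. We need the standard estimates with their growth made explicit.

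**Proposition 1.1.** There is a constant $C$ such that for all $x=(y,u)\in X$, with $\varrho=1+|u|^2+|e(x)|^2$,

$$|y|_W\le C\varrho,\qquad \|e_y(x)^{-1}\|\le\exp(C\varrho).$$

*Proof.* Write $e(x)=(e^1,e^2)$. Then $y$ solves the Navier–Stokes equations with force $Bu+e^1$ and initial value $y_0+e^2$. The energy equality gives $|y|^2_{L^\infty(H)}+|y|^2_{L^2(V)}\le C\varrho$. The equation and (1.3) give $|y_t|_{L^2(V^*)}\le C\varrho$.

Let $e_y(x)v=(f,v_0)$. Testing with $v$ and using $|((v\cdot\nabla)y,v)|\le C|y|_V|v|_H|v|_V$, we find

$$\frac{d}{dt}|v|_H^2+\nu|v|_V^2\le C|y|_V^2|v|_H^2+C|f|_{V^*}^2 .$$

By Gronwall's lemma, $|v|_{L^\infty(H)}+|v|_{L^2(V)}\le\exp(C\varrho)|(f,v_0)|$. The equation and (1.3) give a bound of the same form for $v_t$. □

Define the reduced cost, the adjoint state and the reduced gradient by

$$\hat J(u)=J(S(u,0),u),\qquad \Lambda(x)=-e_y(x)^{-*}J_y(x),\qquad g(x)=J_u(x)+e_u^*\Lambda(x).$$

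**Proposition 1.2.** The functional $\hat J$ is real analytic, and $\hat J'(u)=g(S(u,0),u)$. On each bounded subset of $X$, the maps $\Lambda$ and $g$ are bounded and Lipschitz continuous, and

$$|J(x)-\hat J(u)|+|g(x)-\hat J'(u)|\le C|e(x)|.\tag{1.4}$$

*Proof.* Since $e$ is a continuous polynomial, the analytic implicit function theorem shows that $S$ is analytic, with $S_f=e_y^{-1}$ and $S_u=-e_y^{-1}e_u$. This proves the first sentence.

By Proposition 1.1, $S$ and $e_y^{-1}$ are bounded on bounded sets. As $e_y$ is affine in $x$, its inverse is Lipschitz on bounded sets, and so are $\Lambda$ and $g$. Finally, $y=S(u,e(x))$. Integrating $S_f$ along the segment from $0$ to $e(x)$ gives $|y-S(u,0)|\le C|e(x)|$, which implies (1.4). □

## 2 Optimality conditions

This section collects the properties of the optimality system that the convergence proof needs.

### 2.1 First order conditions

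Let $L(x,\lambda)=J(x)+\langle e(x),\lambda\rangle$. Its derivative is

$$L'(x,\lambda)=\Big(e_y(x)^*(\lambda-\Lambda(x)),\ \ g(x)+e_u^*(\lambda-\Lambda(x)),\ \ e(x)\Big).\tag{2.1}$$

We call $(x,\lambda)$ *stationary* if $L'(x,\lambda)=0$. The embedding $W\subset L^4(Q)^2$ is not compact, and the following lemma serves as a substitute.

**Lemma 2.1.** Let $v_k\rightharpoonup0$ in $W$. Let $(w_k)$ be bounded in $L^4(Q)$ and $(h_k)$ bounded in $L^2(Q)$, and suppose that one of these two sequences is constant. Then $\int_Q|v_k||w_k||h_k|\to0$.

*Proof.* The sequence $(v_k)$ is bounded in $L^4(Q)$, and it tends to zero in $L^2(Q)$ by the Aubin–Lions lemma. Let $j>0$. If $h_k=h$, the integral is at most

$$j|v_k|_{L^2}|w_k|_{L^2}+|v_k|_{L^4}|w_k|_{L^4}|h1_{\{|h|>j\}}|_{L^2}.$$

If $w_k=w$, it is at most

$$j|v_k|_{L^2}|h_k|_{L^2}+|v_k|_{L^4}|w1_{\{|w|>j\}}|_{L^4}|h_k|_{L^2}.$$

Let $k\to\infty$ and then $j\to\infty$. □

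**Lemma 2.2.**

(a) $L'$ is weakly sequentially continuous.

(b) Under (A3), every bounded sequence $(u_k)$ with $\hat J'(u_k)\to0$ has a strongly convergent subsequence.

*Proof.* (a) Let $(x_k,\lambda_k)\rightharpoonup(\bar x,\bar\lambda)$ and $v_k=y_k-\bar y$. Only the terms containing $N$ are not affine. For fixed $\lambda\in Z$ and $w\in W$, Lemma 2.1 and (1.3) give

$$\langle N(v_k,y_k+\bar y),\lambda\rangle\to0,\qquad \langle N(v_k,w),\lambda_k\rangle\to0 .$$

Hence $N(y_k,y_k)\rightharpoonup N(\bar y,\bar y)$ and $\langle N(y_k,w),\lambda_k\rangle\to\langle N(\bar y,w),\bar\lambda\rangle$.

(b) The sequences $x_k=(S(u_k,0),u_k)$ and $\lambda_k=\Lambda(x_k)$ are bounded, and $L_x(x_k,\lambda_k)\to0$. Pass to a subsequence with $x_k\rightharpoonup\bar x$, and put $v_k=y_k-\bar y$. By (a), $e(\bar x)=0$. Thus (1.2) gives $e_x(x_k)(x_k-\bar x)=N(v_k,v_k)$. Applying $L_x(x_k,\lambda_k)$ to $x_k-\bar x$, we obtain

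$$c|u_k-\bar u|^2\le J_{xx}(x_k-\bar x)^2=-\langle N(v_k,v_k),\lambda_k\rangle+o(1).\tag{2.2}$$

Suppose that $J_{yy}$ is compact. With $\bar\lambda=\Lambda(\bar x)$,

$$e_y(x_k)^*(\lambda_k-\bar\lambda)=-J_{yy}v_k-2\langle N(v_k,\cdot),\bar\lambda\rangle .$$

The right side tends to zero in $W^*$, by compactness and Lemma 2.1. So $\lambda_k\to\bar\lambda$ by Proposition 1.1. Another application of Lemma 2.1 shows that the right side of (2.2) tends to zero.

Suppose instead that $B^*|_W$ is compact. Subtract the state equations for $y_k$ and $\bar y$ and test with $v_k$. By Lemma 2.1,

$$\nu|v_k|^2_{L^2(V)}\le(u_k-\bar u,B^*v_k)_U+\int_Q|v_k|^2|\nabla\bar y|\to0 .$$

By (1.3), $N(v_k,v_k)\to0$ in $Z^*$, and again the right side of (2.2) tends to zero. □

### 2.2 The reduced Hessian and a gradient inequality

Define the symmetric operators

$$M(x,\lambda)=e_y(x)^{-*}\big(J_{yy}+2\langle N(\cdot,\cdot),\lambda\rangle\big)e_y(x)^{-1},\qquad \mathcal H(x,\lambda)=J_{uu}+e_u^*M(x,\lambda)e_u .$$

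Then $\hat J''(u)=\mathcal H(x,\Lambda(x))$ for $x=(S(u,0),u)$. Moreover,

$$\mathcal H(x,0)\ge cI,\qquad \|M(x,\lambda)\|\le C\|e_y(x)^{-1}\|^2(1+|\lambda|).\tag{2.3}$$

By Lemma 2.1, the map $v\mapsto\langle N(v,\cdot),\lambda\rangle$ is compact from $W$ to $W^*$. Hence $\hat J''(u)$ is the sum of a coercive and a compact operator, and so it is Fredholm of index zero.

The Łojasiewicz–Simon inequality, in the form of [6, Theorem 1], reads as follows. Let $f$ be real analytic on a Hilbert space, $f'(\bar u)=0$, and $f''(\bar u)$ Fredholm of index zero. Then there are $C$ and $\kappa\in(1,2]$ with $|f(u)-f(\bar u)|\le C|f'(u)|^\kappa$ near $\bar u$. If $f''(\bar u)$ is invertible, Taylor's formula shows that $\kappa=2$ is admissible.

**Lemma 2.3.** Assume (A3) and let $K>0$. There are a finite nonempty set $\mathcal C\subset\mathbb R$, an exponent $\kappa\in(1,2]$ and a constant $C$ such that

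$$\operatorname{dist}(\hat J(u),\mathcal C)\le C|\hat J'(u)|^\kappa\qquad\text{whenever }|u|\le K .$$

If $\hat J''$ is invertible at all critical points, one can take $\kappa=2$.

*Proof.* By Lemma 2.2(b), the critical points in the closed ball form a compact set. Cover it by finitely many open neighborhoods of critical points on which the Łojasiewicz–Simon inequality holds and $|\hat J'|\le1$. Let $\kappa$ be the least of the exponents, and let $\mathcal C$ consist of the corresponding critical values. If the ball contains no critical point, take $\kappa=2$ and $\mathcal C=\{0\}$.

On the rest of the ball, $\hat J$ is bounded, and $|\hat J'|$ has a positive lower bound by Lemma 2.2(b). The inequality therefore holds there after enlarging $C$. □

## 3 Globalization of the SQP-method

The direction, the merit function and the step size formula below are those of [8]. The new ingredients are the damping in Section 3.2 and the accompanying update of the penalty parameter in Algorithm 4.1. We denote the current iterate by $(x^n,\lambda^n)$ and put $r_n=|e(x^n)|$.

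### 3.1 Positive definiteness

Fix $\epsilon\in(0,c)$ and $\zeta\in[0,1)$. For $\gamma^n\in[0,1]$ let

$$M^n=M(x^n,\gamma^n\lambda^n),\qquad \mathcal H^n=\mathcal H(x^n,\gamma^n\lambda^n),\qquad q^n=g(x^n)+e_u^*M^ne(x^n).$$

Eliminating the state and the multiplier from the SQP-system of [8] leaves the equation $\mathcal H^n\delta_u^n=-q^n$. We require only

$$(\mathcal H^n\delta^n_u,\delta^n_u)=-(q^n,\delta^n_u)\ge\epsilon|\delta_u^n|^2,\qquad |\mathcal H^n\delta_u^n+q^n|\le\zeta|q^n| .\tag{3.1}$$

The remaining components are

$$\delta_y^n=-e_y(x^n)^{-1}\big(e(x^n)+e_u\delta_u^n\big),\qquad \hat\lambda^n=\Lambda(x^n)+M^n\big(e(x^n)+e_u\delta_u^n\big),\tag{3.2}$$

and $\delta_x^n=(\delta_y^n,\delta_u^n)$. For $\zeta=0$ this is the direction of [8] with its curvature test. If also $\gamma^n=1$, it is the Newton step for $L'=0$. Taking $\zeta>0$ admits truncated conjugate gradient iterations started at zero, which satisfy the equality in (3.1).

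One tries $\gamma^n=1$ first, and reduces $\gamma^n$ by at least a fixed factor whenever (3.1) is not achieved. If $\mathcal H^n\ge\epsilon I$, the exact solution satisfies (3.1). By (2.3) this is the case for small $\gamma^n$, so the procedure terminates. From (3.1) we get

$$\epsilon|\delta_u^n|\le|q^n|\le(1-\zeta)^{-1}\|\mathcal H^n\|\,|\delta_u^n| .\tag{3.3}$$

### 3.2 A safeguard for controls and multipliers

Let

$$\xi^n=(u^n,\lambda^n),\qquad d^n=(\delta_u^n,\hat\lambda^n-\lambda^n).$$

The algorithm maintains a radius $R_n\ge R_0>0$ with $|\xi^n|\le R_n$. Put $\Delta_n=R_0^3/R_n^2$, so that $\Delta_n\le R_n$.

Iteration $n$ is called *interior* if $|\xi^n+d^n|\le R_n$, and then we set $\theta^n=1$. Otherwise it is called *exterior*, and we set

$$\theta^n=\min\Big\{1,\ \frac{R_n+\Delta_n-|\xi^n|}{|d^n|}\Big\}.\tag{3.4}$$

In both cases $|\xi^n+\theta^nd^n|\le R_n+\Delta_n$. The primal search direction $s^n=(s^n_y,s^n_u)$ is

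$$s_u^n=\theta^n\delta_u^n,\qquad s_y^n=-e_y(x^n)^{-1}\big(e(x^n)+\theta^ne_u\delta_u^n\big).\tag{3.5}$$

It satisfies the full linearized constraint $e(x^n)+e_x(x^n)s^n=0$. It requires no further flow solve, because $s_y^n$ is a linear combination of $\delta_y^n$ and of $e_y(x^n)^{-1}e(x^n)$, which was computed for $q^n$.

Expanding balls are a familiar device in stochastic approximation [4]. Here their growth is tied to that of the penalty parameter, and the iteration is never restarted.

### 3.3 Line search

Fix $\epsilon_1>0$ and $\beta\in(0,\frac12)$. For a penalty parameter $\mu^n$ define

$$\phi^n(x)=J(x)+\mu^n|e(x)|,\qquad \eta^n=J_x(x^n)s^n-\mu^nr_n,\qquad a_n=|\Lambda(x^n)-\theta^nM^ne_u\delta_u^n|_Z .$$

We always require $\mu^n\ge a_n+\epsilon_1$. For $\theta^n=1$ this is condition (3.19) of [8], as one sees by inserting (3.2). The next two lemmas adapt [8, Lemmas 3.1 and 3.2] to the direction $s^n$.

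**Lemma 3.1.** We have

$$-\eta^n\ge\theta^n(\mathcal H^n\delta_u^n,\delta_u^n)+(\mu^n-a_n)r_n\ge\epsilon\theta^n|\delta_u^n|^2+\epsilon_1r_n.\tag{3.6}$$

*Proof.* By (3.5), $J_x(x^n)s^n=\langle e(x^n),\Lambda(x^n)\rangle+\theta^n(g(x^n),\delta_u^n)$. By (3.1) and the symmetry of $M^n$,

$$(g(x^n),\delta_u^n)=-(\mathcal H^n\delta_u^n,\delta_u^n)-\langle e(x^n),M^ne_u\delta_u^n\rangle .$$

Hence $J_x(x^n)s^n\le-\theta^n(\mathcal H^n\delta_u^n,\delta_u^n)+a_nr_n$, which gives (3.6). □

The step size is

$$\bar\alpha^n=\min\Big\{1,\frac{(1-\beta)|\eta^n|}{b_n}\Big\},\qquad b_n=\tfrac12J_{xx}(s^n)^2+\mu^n|N(s_y^n,s_y^n)|,\tag{3.7}$$

with $\bar\alpha^n=1$ if $b_n=0$. If $\eta^n=0$, then $s^n=0$ by (3.6). Thus $\bar\alpha^n$ is always positive.

**Lemma 3.2.** The point $x^+=x^n+\bar\alpha^ns^n$ satisfies

$$\phi^n(x^+)\le\phi^n(x^n)-\beta\bar\alpha^n|\eta^n|,\qquad \mu^n|e(x^+)|\le\mu^nr_n+|\eta^n|.\tag{3.8}$$

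*Proof.* Write $\alpha=\bar\alpha^n$. By (1.2), $e(x^+)=(1-\alpha)e(x^n)+\alpha^2N(s_y^n,s_y^n)$. Together with (A2) this gives

$$\phi^n(x^+)\le\phi^n(x^n)+\alpha\eta^n+\alpha^2b_n,\qquad \mu^n|e(x^+)|\le\mu^nr_n+\alpha^2b_n .$$

Now use $\alpha b_n\le(1-\beta)|\eta^n|$. □

**Lemma 3.3.** If $|x^n|+|\lambda^n|\le K$, then $|\delta_x^n|+|\hat\lambda^n|+a_n\le C(K)$. If also $\mu^n\le K$, then $\bar\alpha^n\ge1/C(K)$. The constant does not depend on the radii.

*Proof.* Proposition 1.1 and (2.3) bound $e_y(x^n)^{-1}$, $M^n$ and $q^n$. The first claim then follows from (3.3) and (3.2). Since $r_n$ is bounded, (3.5) and (3.6) give

$$b_n\le C|s^n|^2\le C\big(\theta^n|\delta_u^n|^2+r_n\big)\le C|\eta^n| ,$$

which proves the second claim. □

## 4 Convergence analysis

We first state the complete method.

**Algorithm 4.1.** Safeguarded SQP-algorithm

1. Choose $(x^0,\lambda^0)\in X\times Z$ and parameters $\epsilon,\zeta,\epsilon_1,\beta$ as above. Choose $m_0\ge\epsilon_1$ and $R_0>0$ with $R_0\ge|\xi^0|$.

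2. For $n=0,1,2,\dots$:

   a) Compute $\gamma^n,\delta_x^n,\hat\lambda^n$ as in Section 3.1, and $\theta^n,s^n$ as in Section 3.2.

   b) If $m_n\ge a_n+\epsilon_1$, put $\mu^n=m_n$. Otherwise put $\mu^n=a_n+2\epsilon_1$.

   c) Put $\alpha^n=\bar\alpha^n$ and $x^{n+1}=x^n+\alpha^ns^n$. In an interior iteration one may instead take $\alpha^n=1$ and
   $$x^{n+1}=x^n+\delta_x^n+(\hat\delta_y^n,0),\qquad \hat\delta_y^n=-e_y(x^n)^{-1}N(\delta_y^n,\delta_y^n),$$
   provided that this point satisfies $\phi^n(x^{n+1})\le\phi^n(x^n)+\beta\eta^n$.

   d) Put $\lambda^{n+1}=\lambda^n+\alpha^n\theta^n(\hat\lambda^n-\lambda^n)$.

   e) In an interior iteration put $R_{n+1}=R_n$ and $m_{n+1}=\mu^n$. In an exterior iteration put
   $$R_{n+1}=R_n+\alpha^n\Delta_n,\qquad m_{n+1}=\big(1+\tfrac{\beta}{6}\alpha^n\big)\mu^n .$$

The optional step in c) is the second order correction of [8, Section 4.2]. In all cases

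$$\xi^{n+1}=(1-\alpha^n)\xi^n+\alpha^n(\xi^n+\theta^nd^n),$$

so $|\xi^{n+1}|\le R_{n+1}$, as required. We use no stopping test, so that every run is infinite.

The choice $R_0=\infty$ makes every iteration interior. With $\zeta=0$ and without the optional step, this is the algorithm of [8], rule b) being one of the penalty updates admitted there.

An iteration is called *plain* if it is interior and $\mu^n=m_n$.

### 4.1 Global convergence

Put $\Phi_n=J(x^n)+m_nr_n$. The first lemma shows that the increase of the penalty parameter in step e) is compatible with descent.

**Lemma 4.1.** For all $n$ we have $r_n\le\Phi_0/m_0$. If iteration $n$ is plain, or if $\mu^n=m_n\ge2a_n$, then

$$\Phi_{n+1}\le\Phi_n-\tfrac\beta2\alpha^n|\eta^n|.\tag{4.1}$$

*Proof.* Both variants of step c) satisfy $\phi^n(x^{n+1})\le\phi^n(x^n)-\beta\alpha^n|\eta^n|$. Since $J\ge0$ and $m_n\le\mu^n\le m_{n+1}$, the usual rescaling of the merit function gives

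$$\frac{\Phi_{n+1}}{m_{n+1}}\le\frac{\phi^n(x^{n+1})}{\mu^n}\le\frac{\phi^n(x^n)}{\mu^n}\le\frac{\Phi_n}{m_n}.$$

This proves the first claim. For plain iterations (4.1) is immediate.

Let iteration $n$ be exterior with $\mu^n=m_n\ge2a_n$. By (3.6), $\mu^nr_n\le2|\eta^n|$, and so $\mu^nr_{n+1}\le3|\eta^n|$ by (3.8). Therefore

$$\Phi_{n+1}=\phi^n(x^{n+1})+\tfrac\beta6\alpha^n\mu^nr_{n+1}\le\Phi_n-\beta\alpha^n|\eta^n|+\tfrac\beta2\alpha^n|\eta^n| .\qquad\square$$

The merit function does not contain the multiplier. Nevertheless, its descent bounds the multiplier.

**Lemma 4.2.** For each $K$ there is $\Gamma(K)$, independent of the penalty parameters and the radii, with the following property. Let $k\le n$, $\Phi_k\le K$ and $|\lambda^k|\le K$, and suppose that (4.1) holds in the iterations $k,\dots,n-1$. Then

$$|x^n|+|\lambda^n|+|\delta_x^n|+|\hat\lambda^n|+a_n\le\Gamma(K).$$

*Proof.* For $k\le j\le n$ we have $J(x^j)\le K$ and $r_j\le K/\epsilon_1$. By (A1) and Proposition 1.1, $x^j$ and $e_y(x^j)^{-1}$ are bounded in terms of $K$. Put $h_j=\alpha^j\theta^j\in(0,1]$. Summing (4.1) and using (3.6) gives

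$$\sum_{j=k}^{n-1}h_j\big(r_j+|\delta_u^j|^2\big)\le C(K).\tag{4.2}$$

Let $\ell_j=1+|\lambda^j|$. By (3.2), (2.3) and Young's inequality, there are $C_1,C_2$, depending on $K$, such that

$$1+|\hat\lambda^j|\le C_1+C_1\ell_j\big(r_j+|\delta_u^j|\big)\le C_1+\tfrac12\ell_j+C_2\ell_j\big(r_j+|\delta_u^j|^2\big).$$

With $\omega_j=C_2h_j(r_j+|\delta_u^j|^2)$, step d) yields

$$\ell_{j+1}\le\big(1-\tfrac12h_j+\omega_j\big)\ell_j+C_1h_j .$$

Consequently,

$$\max\{\ell_{j+1},2C_1\}\le(1+\omega_j)\max\{\ell_j,2C_1\}.$$

By (4.2), $\ell_n$ is bounded in terms of $K$. Lemma 3.3 bounds the remaining quantities. □

We can now prove the main result.

**Theorem 4.1.** Assume (A1) and (A2), and run Algorithm 4.1 with $R_0<\infty$ from any starting point. There is a constant $C$, depending only on the data of (1.1), on $\epsilon,\zeta,\epsilon_1,\beta,m_0,R_0$ and on an upper bound for $|y^0|_W$, such that the following hold.

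1. For all $n$,
$$|x^n|+|\lambda^n|+|\delta_x^n|+\mu^n\le C,\qquad \alpha^n\ge1/C,$$
and at most $C$ iterations are not plain. In particular, (i)–(iii) hold, and the safeguard is eventually inactive.

2. We have
$$\sum_{n}\big(|\delta_x^n|^2+|L'(x^n,\lambda^n)|^2\big)\le C .$$
The sequence $(x^n,\lambda^n)$ has weak accumulation points, and all of them are stationary.

3. If (A3) holds, then $(x^n,\lambda^n)$ converges strongly to a stationary point $(x^*,\lambda^*)$, and
$$\sum_n\big(|x^{n+1}-x^n|+|\lambda^{n+1}-\lambda^n|+|L'(x^n,\lambda^n)|\big)\le C.\tag{4.3}$$
There is $\kappa\in(1,2]$, depending on the same quantities as $C$, such that for $0<\tau\le1$
$$\#\{n:|L'(x^n,\lambda^n)|>\tau\}\le\begin{cases}C\tau^{-(2-\kappa)},&\kappa<2,\\ C(1+|\log\tau|),&\kappa=2.\end{cases}\tag{4.4}$$
For each run, the error $|x^n-x^*|+|\lambda^n-\lambda^*|$ is $O(n^{-(\kappa-1)/(2-\kappa)})$ if $\kappa<2$, and it tends to zero R-linearly if $\kappa=2$.

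*Proof.* **Assertion 1.** Let $t_n$ be the sum of the step sizes $\alpha^j$ over the exterior iterations $j<n$. We show that $(t_n)$ is bounded.

Since $\Delta_n\le R_n$ and $R_n^2\Delta_n=R_0^3$, an exterior iteration increases $R_n^3$ by an amount between $3\alpha^nR_0^3$ and $7\alpha^nR_0^3$. Hence

$$R_0^3(1+3t_n)\le R_n^3\le R_0^3(1+7t_n).\tag{4.5}$$

We have $|\xi^n|\le R_n$ and $\theta^n|d^n|\le3R_n$, and $r_n$ is bounded by Lemma 4.1. Proposition 1.1, (2.3) and the definition of $a_n$ therefore give

$$|x^n|+|\lambda^n|+a_n\le\exp\big(C(1+R_n^2)\big)\le\exp\big(C(1+t_n)^{2/3}\big).\tag{4.6}$$

For $0\le z\le1$ we have $\exp(z/2)\le1+z\le\exp(z)$. Steps b) and e) thus give, by induction,

$$m_0\exp(\beta t_n/12)\le m_n\le\mu^n\le\exp(\beta t_n/6)\max\Big\{m_0,\ \max_{j\le n}a_j+2\epsilon_1\Big\}.\tag{4.7}$$

In particular, a bound for $t_n$ gives bounds for $x^n$, $\lambda^n$, $\mu^n$ and $\Phi_n$.

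Comparing (4.6) with the lower bound in (4.7), we find $t_*>0$ such that

$$t_n\ge t_*\quad\Longrightarrow\quad m_n\ge2a_n+\epsilon_1 .$$

If $t_n<t_*$ for all $n$, the sequence $(t_n)$ is bounded. Otherwise let $k$ be the first index with $t_k\ge t_*$. Then $t_k\le t_*+1$, so $\Phi_k+|\lambda^k|\le C$. For all $n\ge k$ we have $\mu^n=m_n\ge2a_n$, and hence (4.1) holds. Lemma 4.2 provides a constant $C_3$ with

$$|\xi^n+d^n|\le C_3\qquad\text{for all } n\ge k .$$

An iteration $n\ge k$ can therefore be exterior only if $R_n<C_3$. By (4.5), this forces $t_n\le C_3^3/(3R_0^3)$. In either case,

$$\sup_nt_n\le1+\max\{t_*,\ C_3^3/(3R_0^3)\}.$$

Now (4.6), (4.7) and Lemma 3.3 give the asserted bounds, including $\alpha^n\ge1/C$. Each exterior iteration increases $t_n$ by at least $1/C$. Each iteration with $\mu^n\ne m_n$ increases the penalty parameter by more than $\epsilon_1$. So the number of iterations of either kind is at most $C$. Property (ii) follows from the bound for $\delta_x^n$ and (1.3).

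The rest of the proof uses about the run only the conclusions of assertion 1.

**Assertion 2.** Define the nonnegative, uniformly bounded quantities $\pi_n,\sigma_n,\chi_n$ by

$$\pi_n^2=|\delta_u^n|^2+r_n,\qquad \sigma_n=|\lambda^n-\Lambda(x^n)|,\qquad \chi_n^2=\pi_n^2+\sigma_n^2 .$$

Since $r_n$ is bounded, $r_n\le C\pi_n$. From (3.2), (3.3), (3.5) and step c) we obtain

$$|\delta_x^n|+|x^{n+1}-x^n|+|\hat\lambda^n-\Lambda(x^n)|+|g(x^n)|\le C\pi_n .\tag{4.8}$$

By (2.1) and step d), it follows that

$$|\lambda^{n+1}-\lambda^n|+|L'(x^n,\lambda^n)|\le C\chi_n.\tag{4.9}$$

Let $\underline\alpha\in(0,1)$ be a lower bound for the step sizes, and let iteration $n$ be plain. Step d), (4.8) and the Lipschitz continuity of $\Lambda$ give $\sigma_{n+1}\le(1-\underline\alpha)\sigma_n+C\pi_n$. By convexity of the square,

$$\sigma_{n+1}^2\le(1-\underline\alpha)\sigma_n^2+C^2\underline\alpha^{-1}\pi_n^2 .$$

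On the other hand, (4.1) and (3.6) give $\Phi_n-\Phi_{n+1}\ge\pi_n^2/C$. Hence there are $c_0,c_1>0$ such that $\Psi_n=\Phi_n+c_0\sigma_n^2$ satisfies

$$\Psi_n-\Psi_{n+1}\ge c_1\chi_n^2\qquad\text{in every plain iteration.}\tag{4.10}$$

The plain iterations form at most $C+1$ blocks of consecutive indices, and $0\le\Psi_n\le C$. Sum (4.10) over each block and add the at most $C$ remaining terms. This gives $\sum_n\chi_n^2\le C$. Assertion 2 now follows from (4.8), (4.9), reflexivity and Lemma 2.2(a).

**Assertion 3.** By (1.4) and (4.8),

$$|\Psi_n-\hat J(u^n)|\le Cr_n+c_0\sigma_n^2\le C\chi_n^2,\qquad |\hat J'(u^n)|\le C\chi_n .$$

Apply Lemma 2.3 on the ball given by assertion 1. Since $\kappa\le2$ and $\chi_n$ is bounded,

$$\operatorname{dist}(\Psi_n,\mathcal C)\le C\chi_n^\kappa\qquad\text{for all }n.\tag{4.11}$$

Let $\bar\chi\ge1$ be a uniform upper bound for $\chi_n$, and put

$$\rho_j=2^{-j}\bar\chi,\qquad I_j=\{n:\rho_j<\chi_n\le2\rho_j\},\qquad j\ge1 .$$

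By (4.11), the values $\Psi_n$ with $n\in I_j$ lie in $\#\mathcal C$ intervals of length $C\rho_j^\kappa$. By (4.10), any two of these values that belong to the same block differ by at least $c_1\rho_j^2$. Counting in each block and adding the iterations that are not plain, we get

$$\#I_j\le C(1+\rho_j^{\kappa-2})\le C\rho_j^{\kappa-2}.\tag{4.12}$$

Because $\kappa>1$,

$$\sum_n\chi_n\le\sum_{j\ge1}2\rho_j\,\#I_j\le C\sum_{j\ge1}\rho_j^{\kappa-1}\le C .$$

With (4.8) and (4.9) this proves (4.3). So $(x^n,\lambda^n)$ is a Cauchy sequence, and its limit is stationary. If $|L'(x^n,\lambda^n)|>\tau$, then $\chi_n>\tau/C$. Summing (4.12) over the $j$ with $2\rho_j>\tau/C$ gives (4.4).

The rates follow by the argument of Attouch and Bolte [1], which we include. For large $n$ all iterations are plain, so $\Psi_n$ decreases to a limit $\Psi_*$. By (4.11), $\Psi_*\in\mathcal C$, and $D_n=\Psi_n-\Psi_*\le C\chi_n^\kappa$ for large $n$. If such a $D_n$ vanishes, the sequence is constant from that index on. Otherwise (4.10) and concavity give

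$$D_n^{1-1/\kappa}-D_{n+1}^{1-1/\kappa}\ge\chi_n/C,\qquad D_{n+1}\le D_n-D_n^{2/\kappa}/C .$$

The first inequality bounds the error by $CD_n^{1-1/\kappa}$. For $\kappa=2$, the second gives geometric decay of $D_n$. For $\kappa<2$, it gives $D_{n+1}^{1-2/\kappa}\ge D_n^{1-2/\kappa}+1/C$, and hence $D_n=O(n^{-\kappa/(2-\kappa)})$. □

The same arguments strengthen [8, Theorem 4.1] for the original algorithm.

**Theorem 4.2.** Assume (A1) and (A2), and let $R_0=\infty$.

1. Suppose that $\mu^n$ is eventually constant. Then assertions 1 and 2 of Theorem 4.1 hold, and under (A3) so does assertion 3, with $C$ and $\kappa$ depending on the run. Here rule b) may be replaced by any choice $\mu^n\ge\max\{m_n,a_n+\epsilon_1\}$.

2. Under rule b), $\mu^n$ is eventually constant if and only if $(u^n,\lambda^n)$ is bounded. Every such run is also a run of Algorithm 4.1 for each sufficiently large finite $R_0$.

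3. Under rule b), let $|\lambda^0|\le K$, $J(x^0)+m_0|e(x^0)|\le K$ and $m_0\ge\Gamma(K)+\epsilon_1$. Then $\mu^n=m_0$ for all $n$. For a feasible $x^0$, this applies to every sufficiently large $m_0$.

*Proof.* 1. Lemmas 4.1 and 4.2 and the proofs of assertions 2 and 3 above use about rule b) only the inequality $\mu^n\ge\max\{m_n,a_n+\epsilon_1\}$. By hypothesis, all iterations from some index on are plain. Lemmas 4.1, 4.2 and 3.3 therefore give assertion 1 of Theorem 4.1. Assertions 2 and 3 were deduced from it.

2. One implication is part 1. Conversely, let $(u^n,\lambda^n)$ be bounded. Then $x^n$ is bounded by Lemma 4.1 and Proposition 1.1, and $a_n$ is bounded by Lemma 3.3. So $\mu^n$ is bounded. Each of its increases exceeds $\epsilon_1$, so it is eventually constant. Any $R_0>\sup_n\max\{|\xi^n|,|\xi^n+d^n|\}$ makes all iterations interior.

3. Suppose that the iterations before $n$ are plain. Lemma 4.2 with $k=0$ gives $a_n\le\Gamma(K)\le m_0-\epsilon_1$. Hence iteration $n$ is plain too, and the claim follows by induction. □

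### 4.2 Local convergence

Since the safeguard switches itself off, it does not impede fast local convergence. The following statement is of the type discussed in [8, Section 4.2]. Here convergence of the iterates is supplied by the preceding theorems.

**Theorem 4.3.** Assume (A1)–(A3), and consider a run as in Theorem 4.1 or Theorem 4.2.1. Suppose that $\zeta=0$ and that the corrected step in c) is taken whenever it is admissible. If the limit satisfies $\hat J''(u^*)\ge\epsilon'I$ for some $\epsilon'>\epsilon$, then $\gamma^n=\theta^n=\alpha^n=1$ for large $n$, and $(x^n,\lambda^n)$ converges Q-quadratically.

*Proof.* For large $n$ the iterations are plain. Also $\mathcal H(x^n,\lambda^n)\to\hat J''(u^*)$ in norm, so $\gamma^n=1$ is accepted.

Let $x^+$ be the corrected trial point. By (4.8), $\delta_x^n=O(\pi_n)$ and $\hat\delta_y^n=O(\pi_n^2)$. Hence (1.2) gives

$$e(x^+)=2N(\delta_y^n,\hat\delta_y^n)+N(\hat\delta_y^n,\hat\delta_y^n)=O(\pi_n^3).$$

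Since $J_y(x^n)\hat\delta_y^n=\langle N(\delta_y^n,\delta_y^n),\Lambda(x^n)\rangle$ and $\sigma_n\to0$, we have

$$J(x^+)-J(x^n)=J_x(x^n)\delta_x^n+\tfrac12L_{xx}(x^n,\lambda^n)(\delta_x^n)^2+o(\pi_n^2).$$

By (3.2) and $r_n\le\pi_n^2$,

$$L_{xx}(x^n,\lambda^n)(\delta_x^n)^2=(\mathcal H^n\delta_u^n,\delta_u^n)+O(\pi_n^3).$$

Inequality (3.6) gives $(\mathcal H^n\delta_u^n,\delta_u^n)\le|\eta^n|$ and $\pi_n^2\le C|\eta^n|$. Therefore

$$\phi^n(x^+)-\phi^n(x^n)\le\tfrac12\eta^n+o(|\eta^n|).$$

As $\beta<\frac12$, the corrected step is accepted for large $n$.

The new iterate is then the Newton iterate for $L'=0$, plus a correction of order $|\delta_x^n|^2$. The operator $L''(x^*,\lambda^*)$ is invertible, because $e_y(x^*)$ and $\hat J''(u^*)$ are. Hence the error of the Newton iterate and the correction are both $O(|x^n-x^*|^2+|\lambda^n-\lambda^*|^2)$. □

## 5 Application to tracking problems

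The computations in [8, Section 5] use the cost

$$J(y,u)=\frac12\int_Q|y-z|^2+\frac c2|u|_U^2,\qquad z\in L^2(Q)^2,$$

and the infeasible starting point $(x^0,\lambda^0)=0$. This functional satisfies (A1) and (A2). It also satisfies (A3) for every $B\in\mathcal L(U,L^2(V^*))$, because $W$ embeds compactly into $L^2(Q)^2$. So the safeguarded method converges strongly from this and every other starting point, for all $\nu,c,T>0$ and all $y_0$ and $z$.

If $B\in\mathcal L(U,L^2(Q)^2)$, the same embedding makes $B^*|_W$ compact. Theorem 4.1 then also gives strong convergence for costs that involve the enstrophy or the terminal state $y(T)$.

The logarithmic case of (4.4) is generic in the following sense. Assume (A3), let $U$ be separable, and replace $J$ by $J-(f,u)_U$. This preserves (A1)–(A3). By Section 2.2, $\hat J'$ is a smooth Fredholm map of index zero. The Sard–Smale theorem [14] states that the regular values of such a map form a residual set. For $f$ in this set, all critical points of the perturbed reduced cost have an invertible Hessian. Lemma 2.3 then gives $\kappa=2$, so only $O(1+|\log\tau|)$ iterates have residual above $\tau$.

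The limit in Theorem 4.1 is a stationary point and need not be a minimizer. The constants inherit the exponential factors of Proposition 1.1 and are not uniform as $\nu\to0$. The safeguard has not been tested numerically here.
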